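# Inverse Linear Programming on Networks without the Full Rank Condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Dempe and Lohse test local optimality in inverse linear programming in polynomial time, provided that the distance is differentiable and a full rank condition holds. We determine the price of dropping this condition for network flow problems with a fixed right hand side, $m+1$ nodes and a fixed number $q\ge2$ of cost parameters. If residual cycles have at most $L$ arcs, the tangent cone has at most $m^{(q-1)\log_2L}$ convex pieces, up to a polynomial factor. For the $l_1$-norm and the Euclidean norm, local optimality can be decided within the same bound. Shortest path problems show that the coefficient $q-1$ cannot be lowered: unconditionally for the number of pieces, and under the strong exponential time hypothesis for the running time. They also show that the convexified tangent cone need not have a linear description of polynomial size.

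## 1 Introduction

For $A\in\mathbb Q^{m\times n}$ of rank $m$, write $\Psi(b,c)$ for the set of maximizers of $c^\top x$ subject to $Ax=b$, $x\ge0$. Given affine sets $\mathcal B,\mathcal C$ and a point $x^0$, Dempe and Lohse [8] study the problem

$$\min\{f(x)=\|x-x^0\|:\ x\in\Psi(b,c),\ b\in\mathcal B,\ c\in\mathcal C\}.\tag{1}$$

A feasible point $\bar x$ is *locally optimal* if no feasible $x$ near $\bar x$ is better, whatever parameters belong to $x$. The tangent cone $T(\bar x)$ of the feasible set is a finite union of polyhedral cones. Under the full rank condition

$$\operatorname{span}\{A_i:\bar x_i>0\}=\mathbb R^m\tag{FRC}$$

its convex hull is described by at most $n$ inequalities [8, Theorem 2]. This formula yields a polynomial test of local optimality wherever $f$ is differentiable [8, Corollary 3].

The example that [8] takes from Ahuja and Orlin [2] is the shortest path problem. For a network, however, (FRC) says that the arcs carrying flow connect all nodes. It fails at every path that misses a node. We ask how much of the two results survives.

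From now on, $A$ is the incidence matrix, with one row deleted, of a connected loopless digraph on $m+1$ nodes. We assume $\mathcal B=\{b\}$ and $\dim\mathcal C=q$, where $q$ is fixed. All data are rational, and the norm is the $l_1$-norm or the Euclidean norm. Logarithms have base 2, and "poly" denotes a polynomial in the input length whose degree may depend on $q$.

Let $L\le m+1$ bound the number of arcs in a residual cycle at $\bar x$. For $q\ge2$ we prove the following.

- $T(\bar x)$ can have $m^{(q-1-o(1))\log L}$ convex pieces, and $\operatorname{conv}T(\bar x)$ can require superpolynomially many inequalities, even with auxiliary variables (Theorem 1).
- Under the strong exponential time hypothesis, local optimality cannot be tested in time $m^{(q-1-\varepsilon)\log L}\,\mathrm{poly}$ for any $\varepsilon>0$, even where $f$ is differentiable (Theorem 2).
- There are at most $m^{(q-1)\log L}\,\mathrm{poly}$ pieces, and this much time suffices for the test (Theorem 3 and Corollary 1).

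Testing local optimality in general linear bilevel programs is NP-hard [19]. With one upper level variable the global problem is NP-hard, while a local solution can be found in polynomial time [18]. Feasibility questions for inverse linear programs are classified in [5]. These results do not settle the case of networks with few cost parameters.

The closest work counts the optimal solutions over the whole parameter space. With one parameter, the worst case for shortest paths is $m^{\Theta(\log m)}$ [6, 9, 11, 16], and for general flows it is exponential in a power of $m$ [7]. Quasi-polynomial bounds for shortest paths with several parameters appear in [4, 9]. Our examples adapt the recursive construction of [6, 9, 16], and our upper bound uses Gusfield's halving of paths [11]. The main new step is Lemma 5, which explains why a local question costs one parameter less than the dimension of $\mathcal C$ suggests.

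## 2 Reformulation via Residual Cycles

Write $\mathcal C=\{-\ell(\lambda):\lambda\in\mathbb R^q\}$ with $\ell$ affine. We call $\ell_e(\lambda)$ the length of arc $e$ and put $\Psi(\lambda)=\Psi(b,-\ell(\lambda))$.

Let $\bar x$ be feasible for (1). The *residual network* contains every arc $e$ with length $\ell_e$ and, if $\bar x_e>0$, also its reverse with length $-\ell_e$. Cycles are directed and simple. An integer $L$ with $2\le L\le m+1$ that bounds the number of arcs of every residual cycle is part of the input. The choice $L=m+1$ is always valid.

By the negative cycle criterion,

$$Z(\bar x):=\{\lambda:\bar x\in\Psi(\lambda)\}=\{\lambda:\text{no residual cycle has negative length}\}.$$

For $\lambda$ in this polyhedron, the tangent cone of $\Psi(\lambda)$ at $\bar x$ is

$$T_\lambda=\{d:\ Ad=0,\ d_e\ge0\text{ if }\bar x_e=0,\ \ell(\lambda)^\top d=0\}.$$

It is generated by the residual cycles of length zero, and $T(\bar x)=\bigcup_{\lambda\in Z(\bar x)}T_\lambda$.

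**Definition 1.** *A piece of $T(\bar x)$ is a maximal convex subset of it.*

**Lemma 1.** *Let $\Lambda\subseteq Z(\bar x)$ meet every minimal face of $Z(\bar x)$.*

*(a) For each $\lambda\in Z(\bar x)$ there is $\lambda'\in\Lambda$ with $\Psi(\lambda)\subseteq\Psi(\lambda')$.*

*(b) Every piece of $T(\bar x)$ equals $T_\lambda$ for some $\lambda\in\Lambda$.*

*(c) The point $\bar x$ is locally optimal if and only if it minimizes $f$ over $\Psi(\lambda)$ for all $\lambda\in\Lambda$.*

*Proof.* Choose $\lambda'\in\Lambda$ in the smallest face containing $\lambda$. Cycles of length zero at $\lambda$ have length zero at $\lambda'$. Hence $T_\lambda\subseteq T_{\lambda'}$, which gives (a).

Each $T_\lambda$ is a face of the cone of feasible directions of the lower level problem. It therefore contains a convex subset of $T(\bar x)$ as soon as it contains a relative interior point of that subset. This gives (b).

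There are finitely many sets $\Psi(\lambda)$, all closed and convex, so near $\bar x$ only those containing $\bar x$ matter. Now (c) follows from (a) and the convexity of $f$, as in [8, Lemma 1]. □

## 3 A Network for Reading Digits

In this section $\lambda$ is a scalar. We construct a network whose shortest paths display the digits of $\lambda$. The recursion in [9, 16] uses three copies of the preceding network. The sharp exponent requires us to use two.

Fix integers $k,w\ge1$ and put

$$S=2wk,\qquad \rho=20\cdot2^kwS,\qquad \beta_j=\rho^{k-j}\quad(0\le j\le k).$$

We define layered networks $H_j(\sigma)$, $\sigma\in\mathbb Z$, in which each layer is a copy of $\{0,\dots,S\}$. For the moment, lengths may be quadratic in $\lambda$.

The network $H_0(\sigma)$ has two layers, joined by the arcs $i\to i$ of length $(\lambda-\sigma i)^2$. For $j\ge1$ and $\beta=\beta_j$, the network $H_j(\sigma)$ consists of three consecutive parts:

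1. a copy of $H_{j-1}(2\sigma-2\beta)$;
2. *links of level $j$*, namely arcs $a\to a+r$ of length zero, with *digit* $r\in\{0,\dots,2w\}$ and $a+r\le S$;
3. a copy of $H_{j-1}(2\beta)$ with all arcs reversed and their lengths kept.

From the length of a path with entry $i$, level $j$ digit $r$ and exit $o$ we then subtract $2^j\theta$, where

$$\theta=(\sigma-\beta)(\sigma-2\beta)\,i^2+\beta(\sigma-\beta)\,r^2+\beta(2\beta-\sigma)\,o^2 .$$

The three terms are charged to the first arc, the link and the last arc. Using $-2io=(o-i)^2-i^2-o^2$, one obtains

$$\theta=\big((\sigma-\beta)i-\beta o\big)^2\qquad\text{if }o=i+r.\tag{2}$$

The network $H_k(0)$ contains $2^{k-j}$ copies of networks $H_j(\sigma)$, its *blocks of level $j$*. Paths in reversed blocks are read backwards. By downward induction, a block of level $j$ satisfies

$$|\sigma|\le\beta_j,\qquad |\sigma|\le4\beta_{j+1}\ \text{ if }j<k,\qquad |\theta|\le11\beta_j^2S^2\ \text{ if }j\ge1.\tag{3}$$

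A path is *consistent* if, for each $j$, all its links of level $j$ carry the same digit $r_j$. Its *value* is then $v=\sum_j\beta_jr_j$.

**Lemma 2.** *Consider the paths through $H_k(0)$ with entry $0$ and arbitrary exit.*

*(a) Every digit string belongs to exactly one consistent path, and this path has length $2^k(\lambda-v)^2$.*

*(b) An inconsistent path has positive length for all $\lambda$.*

*(c) If a shortest path at $\lambda$ has only odd digits, then it is consistent and $|\lambda-v|\le\frac12$.*

*Proof.* (a) Put $r_0=0$. We claim that a consistent path through $H_j(\sigma)$ with entry $i$ and digits $r_1,\dots,r_j$ has exit $i+r_j$ and length

$$2^j\Big(\lambda-\sigma i-\sum_{g\le j}\beta_gr_g\Big)^2.\tag{4}$$

This is clear for $j=0$. For $j\ge1$, induction shows that the link starts at $i+r_{j-1}$ and ends at $o+r_{j-1}$. Hence $o=i+r_j$. With $v'=\sum_{g<j}\beta_gr_g$, the two halves have total length

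$$\begin{aligned}&2^{j-1}\big[(\lambda-2(\sigma-\beta)i-v')^2+(\lambda-2\beta o-v')^2\big]\\&\qquad=2^j\big[(\lambda-\sigma i-\beta r_j-v')^2+((\sigma-\beta)i-\beta o)^2\big].\end{aligned}$$

By (2), subtracting $2^j\theta$ leaves (4). The same induction shows that the path exists if $i+r_1+\dots+r_j\le S$. It is determined by its entry and its digits.

(b) Let $j<k$ be the lowest level at which two digits of the path differ. Each of the $M=2^{k-j}$ blocks $B$ of level $j$ is traversed consistently, with digits $r_1,\dots,r_{j-1},r^B$. Put

$$\xi=\Big(\lambda-\sum_{g<j}\beta_gr_g\Big)\Big/\beta_j .$$

By (4), the length of the path divided by $2^k\beta_j^2$ is

$$\Phi=\frac1M\sum_B(\xi-r^B-\eta_B)^2-\eta .$$

Here $\eta_B$ comes from the term $\sigma i$ of block $B$, and $\eta$ collects the terms $\theta$ of the higher levels. By (3), $|\eta_B|\le4S/\rho$ and $|\eta|\le22S^2/\rho^2$. Thus

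$$|\eta_B|\le\delta,\qquad|\eta|\le\delta^2,\qquad\text{where }\delta=\frac{5S}{\rho}\le\frac1{8wM}.$$

Let $D_B=|\xi-r^B|$. Two of the digits $r^B$ differ, so some $D_B$ is at least $\frac12$. Therefore $\Phi\ge(3/8)^2/M-\delta^2>0$.

(c) Suppose that the path in (b) has only odd digits. Let $r^*\in\{0,\dots,2w\}$ be nearest to $\xi$, and put $D=|\xi-r^*|$.

If $\xi\in[0,2w]$, then $D\le\frac12$ and $D\le D_B\le2w$ for all $B$. Moreover, some $D_B$ is at least 1. Hence

$$\Phi\ge D^2+\frac3{4M}-4w\delta-\delta^2>D^2 .$$

If $\xi\notin[0,2w]$, then $D_B\ge D+1$ for all $B$, and $\Phi\ge(D+\frac78)^2-\delta^2>D^2$.

In both cases the consistent path with digits $r_1,\dots,r_{j-1},r^*,0,\dots,0$ is shorter. So a shortest path with odd digits is consistent. If it had $|\lambda-v|>\frac12$, changing $r_k$ by $1$ or $-1$ would shorten it. □

A *reader* is obtained from $H_k(0)$ by taking entry $0$ as the source, merging all exits into a sink, and deleting the nodes on no source–sink path. We also subtract $\lambda^2$ from every arc in a block of level 0. This makes all lengths affine and changes all path lengths by the same amount.

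## 4 Lower Bounds via Satisfiability

Let $q\ge2$, $p=q-1$ and $w=2^h$. Take $\nu=pkh$ Boolean variables and divide them into groups of size $h$, indexed by $(a,j)$ with $1\le a\le p$ and $1\le j\le k$. Identify the assignments of each group with the $w$ odd digits.

A *constraint* is a nonempty list of permitted assignments to some of the variables. Given a nonempty system of constraints, we build an acyclic network as follows.

- For each permitted assignment $\alpha$ of each constraint, form a *branch*: $p$ readers in series, with parameters $\lambda_1,\dots,\lambda_p$.
- In reader $a$ of this branch, *mark* every link of level $j$ whose digit is even or contradicts $\alpha$ on group $(a,j)$.
- Join the branches of each constraint in parallel, and join the constraints in series from $s$ to $t$.

All $s$–$t$ paths have the same number $n_0$ of arcs. A satisfying assignment $z$ determines an unmarked path $P_z$. It takes the branches that agree with $z$ and traverses each reader consistently with the digits of $z$.

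**Lemma 3.** *Each $P_z$ is a shortest path for some $(\lambda_1,\dots,\lambda_p)$. For any parameter vector there is at most one unmarked shortest path, and it is of the form $P_z$.*

*Proof.* All branches are copies of one network. So a path is shortest exactly if it is shortest in every reader it visits. By Lemma 2(a) and (b), this holds for $P_z$ when each $\lambda_a$ is the value of the corresponding digit string of $z$.

Conversely, by Lemma 2(c), an unmarked shortest path is consistent in each reader, with a value within $\frac12$ of $\lambda_a$. Values of different odd digit strings differ by at least 2. Hence $\lambda_a$ determines the digits, which are the same in all visited readers with this parameter. They define an assignment $z$ that agrees with every branch used. □

Now add a *bypass*, a new $s$–$t$ path with $n_0-1$ unmarked arcs. Its first arc has length $\lambda_q$ and the others have length zero. Let $b$ prescribe one unit of flow from $s$ to $t$, and let $\bar x$ be the flow on the bypass. Then $\dim\mathcal C=q$, and we may take $L=2n_0-1$. By Lemma 2(a), the $s$–$t$ paths never all have equal length. So $\mathcal C$ misses the row space of $A$, as [8] assumes.

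Identify paths with their incidence vectors. Let $Y$ be the set of unit flows that are optimal, for some parameters, in the network without the bypass. Since $\lambda_q$ can be set equal to the shortest length there, the feasible set of (1) is

$$\bigcup_{y\in Y}[\bar x,y].\tag{5}$$

Write $\mu(y)$ for the sum of the components of $y$ on marked arcs.

We use systems of $\nu^{O(1)}$ constraints, each on a bounded number of variables. Then $m\le\nu^{O(1)}2^{h+k}$ and $L\le\nu^{O(1)}2^k$. As $k\to\infty$, this gives

$$2^\nu\ge m^{(p-o(1))\log L}\quad\text{if }h=k^2,\qquad\quad 2^\nu\ge m^{(p/4-o(1))\log m}\quad\text{if }h=k.\tag{6}$$

In both cases the instance can be written down in time $m^{O(1)}=2^{o(\nu)}$.

**Theorem 1.** *For every fixed $q\ge2$ there are acyclic shortest path instances with $m,L\to\infty$, of input length $m^{O(1)}$, and feasible points $\bar x$ with the following properties.*

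*(a) $T(\bar x)$ has at least $m^{(q-1-o(1))\log L}$ pieces.*

*(b) Every linear system whose solution set projects onto $\operatorname{conv}T(\bar x)$ has at least $m^{(0.58(q-1)-o(1))\log L}$ inequalities.*

*Proof.* Let $h=k^2$. For all $i\le j$, take a constraint on $z_i,z_j$ that permits every assignment. By Lemma 3, the $2^\nu$ directions $P_z-\bar x$ lie in $T(\bar x)$, and no cone $T_\lambda$ contains two of them. Lemma 1(b) and (6) give (a).

By (5), $\operatorname{conv}T(\bar x)$ is generated by the vectors $P-\bar x$ with $P$ a path in $Y$. Add the equations $\mu(d)=0$ and $d_e=-1$, where $e$ is a bypass arc. By Lemma 3, what remains is $\operatorname{conv}\{P_z-\bar x:z\in\{0,1\}^\nu\}$.

In the constraint for $(i,j)$, the flow of $P_z$ through the branch $z_i=z_j=1$ equals $z_iz_j$. So this polytope maps linearly onto $\operatorname{conv}\{zz^\top:z\in\{0,1\}^\nu\}$. Every linear description of the latter, with auxiliary variables allowed, has at least $1.5^\nu$ inequalities [13]. Since $\log1.5>0.58$, part (b) follows from (6). □

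The exponential time hypothesis (ETH) excludes time $2^{o(\nu)}$ for 3-SAT with $\nu$ variables. The strong hypothesis (SETH) says that for each $\delta>0$ there is $\kappa$ such that $\kappa$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$; see [12].

**Theorem 2.** *Fix $q\ge2$, $\varepsilon>0$ and one of the two norms. Consider the task of deciding whether a feasible point $\bar x$ is locally optimal, restricted to acyclic shortest path instances with $f$ differentiable at $\bar x$.*

*(a) Under SETH, it can be solved neither in time $m^{(q-1-\varepsilon)\log L}\,\mathrm{poly}$ nor in time $m^{((q-1)/4-\varepsilon)\log m}\,\mathrm{poly}$.*

*(b) Under ETH, it cannot be solved in time $m^{o(\log m)}\,\mathrm{poly}$.*

*The same bounds hold for finding a locally optimal point of an acyclic shortest path instance whose $s$–$t$ paths have at most $L$ arcs.*

*Proof.* Given a $\kappa$-SAT formula, take its distinct clauses as constraints. For either choice of $h$ in (6), take the least $k$ that provides enough variables. The padding increases their number by a factor $1+o(1)$.

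For the $l_1$-norm, put $x^0_e=-1$ on marked arcs and $x^0_e=2$ elsewhere. Then $f$ is affine on $[0,1]^n$, and

$$f(y)-f(\bar x)=2\mu(y)-1\qquad(y\in Y).$$

For the Euclidean norm, put $x^0_e=-2(n_0-1)$ on marked arcs and $x^0_e=0$ elsewhere. Then

$$(\bar x-x^0)^\top(y-\bar x)=(n_0-1)(2\mu(y)-1)\qquad(y\in Y).$$

In both cases $f$ is differentiable at $\bar x$, and $f'(\bar x,y-\bar x)$ has the sign of $2\mu(y)-1$.

If $z$ satisfies the formula, then $P_z-\bar x$ is a feasible descent direction, so $\bar x$ is not locally optimal. If the formula is unsatisfiable, Lemma 3 gives $\mu(y)\ge1$ on $Y$. By convexity, $f$ then increases strictly along every segment in (5), and $\bar x$ is the only locally optimal point.

Thus either task decides satisfiability. By (6), the running times in (a) would solve $\kappa$-SAT in time $O(2^{(1-\delta)\nu})$, with $\delta>0$ independent of $\kappa$. For $h=k$ we have $(\log m)^2=O(\nu)$, so the running time in (b) would solve 3-SAT in time $2^{o(\nu)}$. □

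## 5 A Bound for Overlays on a Convex Surface

It remains to show that $q-1$ is the right coefficient. The vertices of $Z(\bar x)$ need not lie in a hyperplane, so we cannot simply eliminate a parameter. They do lie on a convex surface, and we show that this is enough.

We use one algebraic result. For a simplicial complex $\Sigma$, the *face ring* $\mathbb R[\Sigma]$ is the polynomial ring in the vertices modulo the monomials whose support is not in $\Sigma$. Stanley [17] deduced the following from the hard Lefschetz theorem:

> If $\Sigma$ is the boundary complex of a simplicial $D$-polytope, then there are $D+1$ linear forms such that the quotient of $\mathbb R[\Sigma]$ by them vanishes in all degrees above $D/2$.

The idea of applying this to subcomplexes is due to Kalai [14]; see also [1]. The next lemma is a version for degenerate systems.

**Lemma 4.** *Let $p\ge1$ and $D=2p+1$. Let $Q\subseteq\mathbb R^D$ be given by finitely many inequalities $a_i^\top y\le\gamma_i$ with $a_i\ne0$. Let $X\subseteq Q$ consist of points $y$ with nonempty active set $I(y)$. Suppose that at most $N$ ordered $p$-tuples of indices, with repetitions allowed, are active together at some point of $X$. Then there are at most $(D+1)^{p+1}N$ different sets $I(y)$, $y\in X$.*

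*Proof.* We may assume that $X$ is finite and nonempty. After adding inequalities that are inactive on $X$, we may also assume that $Q$ is bounded.

For $y\in X$, let $V_y=\operatorname{span}\{a_i:i\in I(y)\}$. Choose $c_y\in\operatorname{cone}\{a_i:i\in I(y)\}$ outside all proper subspaces of $V_y$ spanned by vectors $a_i$. Then $y$ maximizes $c_y$ over $Q$.

Increase the $\gamma_i$ by small generic amounts. This gives a $D$-polytope $Q'$ at each point of which the active rows are linearly independent. The subsets of its active sets form the boundary complex $\Sigma$ of a simplicial polytope, the polar of $Q'$.

The dual feasible set for maximizing $c_y$ is unchanged and has finitely many vertices. For a small perturbation, an optimal dual vertex for $Q'$ is therefore also optimal for $Q$. By complementary slackness, its support $J(y)$ belongs to $\Sigma$ and is contained in $I(y)$. By the choice of $c_y$, the rows in $J(y)$ span $V_y$.

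If $J(y)=J(y')$, then $y-y'$ is orthogonal to $V_y=V_{y'}$, so $I(y)=I(y')$. It thus suffices to count the nonempty members of the subcomplex

$$\Sigma'=\{J\in\Sigma:\ J\subseteq I(y)\text{ for some }y\in X\}.$$

Let $R_j$ be the part of degree $j$ of $\mathbb R[\Sigma']$. The monomials of degree $j$ with support in $\Sigma'$ form a basis of $R_j$, so $\dim R_p\le N$.

The ring $\mathbb R[\Sigma']$ is a quotient of $\mathbb R[\Sigma]$. Hence Stanley's forms $\omega_0,\dots,\omega_D$ satisfy $R_{j+1}=\sum_i\omega_iR_j$ for all $j\ge p$. It follows that $\dim R_D\le(D+1)^{p+1}N$. Every nonempty member of $\Sigma'$ is the support of a monomial of degree $D$, which completes the proof. □

Again let $q\ge2$ and $p=q-1$. Let $\Gamma\subseteq\mathbb R^q$ be the boundary of a compact convex set with interior points, and suppose that $\Gamma$ contains no segment.

Let $\mathcal F$ be a finite collection of nonempty finite families of affine functions on $\mathbb R^q$. A member of a family is *lowest* at $\lambda$ if it attains the minimum of that family there. A tuple in $F_1\times\dots\times F_r$ is *visible* if all its entries are lowest at a common point of $\Gamma$. Let $N(r)$ be the largest number of visible tuples over all $F_1,\dots,F_r\in\mathcal F$, with repetitions allowed.

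**Lemma 5.** *If each family has at most $2^q$ lowest members at every point, then $N(2p)\le C_qN(p)$, where $C_q$ depends only on $q$.*

*Proof.* The *pattern* of $p$ families $F_1,\dots,F_p$ at $\lambda$ is the list of their sets of lowest members. Apply Lemma 4 to

$$Q=\{(\lambda,\tau)\in\mathbb R^q\times\mathbb R^p:\ \tau_i\le g(\lambda)\text{ for all }i\text{ and all }g\in F_i\},$$

noting that $q+p=2p+1$. Let $X$ consist of the points with $\lambda\in\Gamma$ and $\tau_i=\min_{g\in F_i}g(\lambda)$. The active sets on $X$ are the patterns on $\Gamma$. At most $p^pN(p)$ tuples of $p$ inequalities are active together at a point of $X$. So any $p$ families have at most $C'N(p)$ patterns on $\Gamma$, where $C'=(2p+2)^{p+1}p^p$.

Now fix $2p$ families and a visible tuple $(g_1,\dots,g_{2p})$. The inequalities $g_i\le g$, $g\in F_i$, define a polyhedron $K$ that meets $\Gamma$. Consider the affine subspaces of dimension at least 1 that meet $K\cap\Gamma$ and arise by turning some of these inequalities into equations. The whole space is one of them. Let $E$ be one of least dimension.

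We claim that $K$ contains a connected component of $E\cap\Gamma$. If $E$ is a line, then $E\cap\Gamma$ has at most two points, and the claim is clear. Otherwise $E\cap\Gamma$ is a point or a topological sphere of positive dimension, so it is connected. By minimality, no inequality whose slack is nonconstant on $E$ is active at a point of $K\cap E\cap\Gamma$. This set is therefore both open and closed in $E\cap\Gamma$, and the claim follows.

Since $\dim E\ge1$, the subspace $E$ is defined by $p$ equations $g_i=g$, some of which may be trivial. At a point of $K\cap E\cap\Gamma$, both sides of each equation are lowest. So $E$ is specified by $p$ of the families, one of their patterns on $\Gamma$, and two members from each set of this pattern. There are at most $(2p)^pC'N(p)\,2^{2pq}$ such choices.

Each set $E\cap\Gamma$ has at most two components. Fix a point in each of them. At such a point, at most $2^{2pq}$ tuples consist of lowest members, and by the claim every visible tuple occurs in this way. □

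*Example 1.* The restriction to $\Gamma$ is essential. For $a=1,\dots,q$, let $F_a=\{j^2-2j\lambda_a:1\le j\le r\}$. With $\mathbb R^q$ in place of $\Gamma$ we would have $N(p)\le r^{q-1}$ but $N(2p)\ge r^q$.

*Remark 1.* Weibel [20] relates Minkowski sums of many polytopes to their partial sums. For overlays in all of $\mathbb R^q$, this leads to subsets of $q$ families. For hyperplane arrangements, the zone theorem of [3] saves one power along a convex surface, up to a logarithm. Lemma 5 obtains such a saving in terms of the tuples that are actually visible, which allows it to be iterated.

## 6 Optimality via Vertex Enumeration

**Theorem 3.** *Fix $q\ge1$. For every network instance with fixed $b$ and every feasible $\bar x$, the polyhedron $Z(\bar x)$ has at most $m^{(q-1)\log L}\,\mathrm{poly}$ minimal faces. A point from each of them can be listed within the same time bound.*

*Proof.* Node potentials give a linear description of $Z=Z(\bar x)$ of polynomial size. We use the standard polynomial algorithms for polyhedra described in this way [10]. Restricting $\lambda$ to a complement of the lineality space can only lower $q$, so we may assume that $Z$ is pointed. For $q\le1$ the assertion is now immediate. Let $q\ge2$ and $p=q-1$.

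*Perturbation.* Put $k=\lceil\log L\rceil$. Form a layered network with nodes $(u,i)$, where $u$ is a residual node and $0\le i\le2^k$. Join consecutive layers by copies of all residual arcs and by waiting arcs $(u,i)\to(u,i+1)$ of length zero. Call a path from $(u,0)$ to $(u,2^k)$ *closed*. Closed walks decompose into cycles, and cycles have at most $2^k$ arcs. Hence $Z$ is the set where all closed paths have nonnegative length.

Scale the data to integers. Let $U\ge1$ bound the absolute values of the coefficients of all path lengths in the layered network, and put

$$\Delta=(q+2)!\,U^{q+1},\qquad\epsilon=\frac1{\Delta+2}.$$

A nonzero integer polynomial with coefficients of absolute value at most $\Delta$ has, at $\epsilon$, the sign of its lowest nonzero coefficient.

Number the arcs of the layered network by $e=1,2,\dots$ and add $\epsilon^e$ to the length of arc $e$. Let $Z'\supseteq Z$ be the set where all closed paths have nonnegative perturbed length. It has the same recession cone as $Z$. We need two facts.

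*(i) At every $\lambda$, any two nodes are joined by at most $2^q$ perturbed shortest paths.*

An affine space of dimension $q$ contains at most $2^q$ zero-one vectors. If (i) failed, there would thus be $q+2$ paths of equal length with affinely independent incidence vectors. The gradients of their lengths have an affine dependence with integer coefficients of absolute value at most $(q+1)!\,U^q$. Apply this dependence to the perturbed lengths. The result is an integer polynomial that vanishes at $\epsilon$ and has coefficients bounded by $\Delta$. It is nonzero by affine independence, which is a contradiction.

*(ii) Every vertex of $Z$ solves the unperturbed equations of $q$ linearly independent constraints that are active at one vertex of $Z'$.*

Take a linear function that is maximized over $Z$ only at the given vertex. Choose a primal and dual feasible basis for its maximization over $Z'$, and let $\tilde\lambda$ solve the unperturbed basis equations.

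Consider the slack of any constraint at the perturbed basic point, multiplied by the absolute value of the basis determinant. By Cramer's rule, this is an integer polynomial in $\epsilon$ with coefficients bounded by $\Delta$. Its value is nonnegative, so its constant term is nonnegative. Hence $\tilde\lambda\in Z$. The basis is still dual feasible, so $\tilde\lambda$ is the given vertex.

By (i), at most $(m+1)2^q$ constraints are active at a point of $Z'$. By (ii), it therefore suffices to count and list the vertices of $Z'$. Each of them yields polynomially many candidates for vertices of $Z$, and we discard those outside $Z$.

*Counting.* We may assume that $Z'$ has at least two vertices. For each vertex, take a hyperplane that supports $Z'$ only there. Take a ball tangent to this hyperplane at the vertex, large enough to contain all other vertices in its interior. The intersection of these balls has interior points. Its boundary $\Gamma$ contains all vertices of $Z'$ and no segment.

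For any two nodes that are $2^j$ layers apart and joined by a path, take the family of perturbed lengths of all paths between them. Let $\mathcal F_j$ be the collection of these families, and define $N_j(r)$ as in Section 5. By (i), Lemma 5 applies.

Clearly $N_0(p)\le(2n+1)^p$. Split each path of a visible $p$-tuple for $\mathcal F_{j+1}$ at its middle node. There are at most $(m+1)^p$ choices for these nodes, and the halves form a visible $2p$-tuple. Hence

$$N_{j+1}(p)\le(m+1)^pN_j(2p)\le C_q(m+1)^pN_j(p).$$

A vertex of $Z'$ is determined by $q$ closed paths that have length zero there. These paths are shortest at a point of $\Gamma$. Since $q\le2p$, the number of vertices is at most

$$(m+1)^qN_k(2p)\le(m+1)^q\,C_q\,(2n+1)^p\big(C_q(m+1)^p\big)^{k}\le m^{p\log L}\,\mathrm{poly}.$$

*Listing.* The polyhedron $Z'$ also has a description of polynomial size, with one vector of potentials for each $u$. So one vertex can be found in polynomial time.

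At any vertex, shortest path computations list the at most $(m+1)2^q$ active constraints. Since $q$ is fixed, these give all edge directions in polynomial time. Linear programming gives the other end of each bounded edge. The graph of a pointed polyhedron is connected, so a graph search lists all vertices with polynomial work for each. □

Minimizing $f$ over $\Psi(\lambda)$ is a linear or convex quadratic program, which can be solved in polynomial time. Lemma 1 therefore gives the counterpart of Theorems 1(a) and 2.

**Corollary 1.** *For network instances with fixed $b$ and fixed $q\ge1$, the cone $T(\bar x)$ has at most $m^{(q-1)\log L}\,\mathrm{poly}$ pieces. For either norm, local optimality of $\bar x$ can be decided within this time. Neither (FRC) nor differentiability is needed.*

For shortest paths, finding a local solution is no more expensive. The proof uses the separator idea of [15]; compare the one-parameter algorithm in [18].

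**Corollary 2.** *Fix $q\ge1$ and one of the two norms. For acyclic shortest path instances whose $s$–$t$ paths have at most $L$ arcs, a locally optimal point can be found in time $m^{(q-1)\log L}\,\mathrm{poly}$.*

*Proof.* Two operations are possible within this time.

First, we can minimize $f$ globally subject to $\lambda_1=\gamma$. Add an $s$–$t$ arc whose length is a new parameter, and apply Theorem 3 to the unit flow on this arc. There are again $q$ parameters, and residual cycles have at most $L+1$ arcs. By Lemma 1(a), the resulting list yields all maximal sets $\Psi(\lambda)$ with $\lambda_1=\gamma$.

Second, we can test any feasible point $y$. If $P$ is an $s$–$t$ path in its support, then $Z(y)$ is a face of $Z(P)$. A nontrivial residual cycle at $P$ turns $P$ into another path, so it has at most $2L$ arcs. Theorem 3, applied to $P$, therefore lists the minimal faces of $Z(y)$ as well.

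For feasible $x$, let the interval $J(x)$ be the projection of $Z(x)$ onto the $\lambda_1$-axis. Its finite ends are optimal values of linear programs that depend on $x$ only through its support. They thus belong to the set $\Theta$ of fractions with numerator and denominator bounded by some $R=2^{\mathrm{poly}}$.

We maintain a feasible $x$ and an interval $(\alpha,\beta)\supseteq J(x)$, such that $x$ is strictly better than all feasible points obtainable with $\lambda_1\in\{\alpha,\beta\}$. Initially the interval is $\mathbb R$.

In each step, choose $\gamma\in(\alpha,\beta)$. Let $y$ be the better of $x$ and a global minimizer for $\lambda_1=\gamma$. Then $J(y)\subseteq(\alpha,\beta)$. If $y$ is locally optimal, stop. Otherwise the test gives a strictly better point $x^+$ with $Z(x^+)\cap Z(y)\ne\emptyset$. The interval $J(x^+)$ meets $(\alpha,\beta)$ and avoids $\alpha,\gamma,\beta$. We continue with $x^+$ and whichever of $(\alpha,\gamma)$ and $(\gamma,\beta)$ contains $J(x^+)$.

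After each such step, $J(x)$ has a finite end, so the current interval meets $\Theta$. Choose $\gamma$ by bisecting its intersection with $(-R-1,R+1)$. After polynomially many steps only one element of $\Theta$ remains, and continued fractions find it. With this element as $\gamma$, the next step must stop. □

*Remark 2.* Omit the bypass in Section 4 and use $q$ readers in each branch. For the $l_1$-norm, the optimal value of (1) then decides satisfiability. So SETH excludes time $m^{(q-\varepsilon)\log L}\,\mathrm{poly}$ for a global solution. Under this hypothesis, local solutions are strictly cheaper in the worst case than global ones.

*Remark 3.* The coefficient $q-1$ is sharp for bounds in terms of $m$ and $L$. In terms of $m$ alone, Theorem 2 and Corollary 1 place the coefficient of $\log m$ in the exponent of the test between $(q-1)/4$ and $q-1$, assuming SETH. We do not determine it, and the upper bounds do not cover a variable right hand side.

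## References

1. K. Adiprasito. Combinatorial Lefschetz theorems beyond positivity. arXiv:1812.10454, 2018.
2. R.K. Ahuja and J.B. Orlin. Inverse optimization. Operations Research 49:771–783, 2001.
3. B. Aronov, M. Pellegrini, and M. Sharir. On the zone of a surface in a hyperplane arrangement. Discrete & Computational Geometry 9:177–186, 1993.
4. F. Barth, S. Funke, and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In Proceedings of ESA, 2022.
5. C. Buchheim and L.T. Duer. On the feasibility of generalized inverse linear programs. arXiv:2511.04549, 2025.
6. P.J. Carstensen. The Complexity of Some Problems in Parametric Linear and Combinatorial Programming. PhD thesis, University of Michigan, 1983.
7. P.J. Carstensen. Complexity of some parametric integer and network programming problems. Mathematical Programming 26:64–75, 1983.
8. S. Dempe and S. Lohse. Inverse linear programming. In Recent Advances in Optimization. Springer, Berlin, 2006.
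9. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In Proceedings of FOCS, 2019. arXiv:1811.05115.
10. M. Grötschel, L. Lovász, and A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, Berlin, 1988.
11. D. Gusfield. Sensitivity Analysis for Combinatorial Optimization. PhD thesis, University of California, Berkeley, 1980.
12. R. Impagliazzo and R. Paturi. On the complexity of k-SAT. Journal of Computer and System Sciences 62:367–375, 2001.
13. V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete & Computational Geometry 53:397–401, 2015.
14. G. Kalai. The diameter of graphs of convex polytopes and f-vector theory. In Applied Geometry and Discrete Mathematics. American Mathematical Society, Providence, 1991.
15. D.C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. Discrete Applied Mathematics 23:157–178, 1989.
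16. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. Journal of Computer and System Sciences 63:253–267, 2001.
17. R.P. Stanley. The number of faces of a simplicial convex polytope. Advances in Mathematics 35:236–238, 1980.
18. N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.
19. L. Vicente, G. Savard, and J. Júdice. Descent approaches for quadratic bilevel programming. Journal of Optimization Theory and Applications 81:379–399, 1994.
20. C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. Discrete & Computational Geometry 47:519–537, 2012.
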